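# ON PARTIAL LINEARIZATION WITHOUT A THRESHOLD IN THE METHOD OF CENTERS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A method of feasible directions which uses only the constraints active at the current point may jam, that is, converge to a point which is not a solution (Wolfe (1972)). There are two classical remedies. Topkis and Veinott (1967) linearize all the constraints $g_i(x)\geqslant0$, as does Huard's linearized method of centers (cf. Huard (1975)). Zoutendijk (1960) linearizes those whose value is below a threshold $\varepsilon$.

In the method of centers the second remedy is called partial linearization. The set $\{i\mid g_i(x)<\varepsilon\}$ jumps as $x$ moves, and this made the method a test case for the parametrized point-to-set maps of Denel (1979) and Yue (1982). Yue proved convergence for concave programs and fixed $\varepsilon>0$. He described the line search by a $\rho$-increasing family of maps, whose tolerances may tend to zero arbitrarily slowly.

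Later work has tried to keep the subproblems small when the number $m$ of constraints is much larger than the number $n$ of variables. Zhou and Tits (1996) carry selected indices over from one iteration to the next. Tits, Absil and Woessner (2006) retain the most nearly active constraints in an interior-point method, under a nondegeneracy assumption. Laiu and Tits (2019) give a general condition on the selection rule; it asks, roughly, that the constraints active at a limit point eventually all be selected.

We ask whether any threshold or memory is needed. *Can the constraints to be linearized be chosen solely by comparing their current values with one another, and if so, how few suffice?*

In this paper we answer this question for continuously differentiable concave programs with a strictly feasible starting point. We use Yue's two-phase algorithm, except that the line search may not pass the maximum of the objective on the segment. For an affine objective this changes nothing. The results are as follows.

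(i) Fix a directed graph on the constraints, and omit $j$ whenever $g_j(x)\geqslant g_i(x)$ for some arc $j\to i$. This rule converges on all such programs if and only if the graph is acyclic. In particular it is enough to linearize the *records*, namely those $j$ with $g_j(x)<g_i(x)$ for all $i<j$. By contrast, omitting just the constraint of largest value can cause jamming.

(ii) Averaged over the $m!$ orderings of the values, there are $1+\frac12+\cdots+\frac1m$ records. No convergent rule which depends only on the ordering improves this average by more than an absolute additive constant.

(iii) Suppose the constraints are polynomials of bounded degree and are numbered at random once. With high probability a certain acyclic rule then selects $O(n\log m)$ constraints at every point, however degenerate the problem is. With Lipschitz gradients and a different step rule, the error after $k$ steps is $O((\log m)/k)$.

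As usual for point-to-set maps, convergence means convergence for every choice the algorithm allows. Our counterexamples are linear programs in $m+1$ variables, and they use the freedom to choose among optimal solutions of the subproblem. All $m$ constraint values are still computed; the saving is in gradients and in the size of the subproblem.

Some of the ideas come from elsewhere. Using a fixed priority to exclude degenerate behaviour recalls the pivoting rule of Bland (1977). The harmonic count of records is classical, and was used in geometric optimization by Chan (1999). Random samples of constraints are the basis of the algorithms of Clarkson (1995). The recursion giving the rate $1/k$ is that of Frank and Wolfe (1956).

## 2. Notations and Definitions.

We consider the problem

$$\max f(x)\quad\text{s. t. } g_i(x)\geqslant0,\ i\in M,\quad x\in B,$$

where $M=\{1,\dots,m\}$, $m\geqslant2$, and $B\subset R^n$ is a compact convex polyhedron. We write:

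$f^*$, the optimal value, and $\delta(x)=f^*-f(x)$;

$d(y,x)=\min\{f(y)-f(x),\ g_i(y),\ i\in M\}$;

$d_I'(z,x)=\min\{\nabla f(x)\cdot(z-x),\ g_i(x)+\nabla g_i(x)\cdot(z-x),\ i\in I\}$, for $I\subset M$;

$F_\rho(x,z)=\{y\in[x,z]\mid d(y,x)\geqslant\max_{w\in[x,z]}d(w,x)-\rho\}$, Yue's $\rho$-increasing family;

$h_r=1+\frac12+\cdots+\frac1r$, $h_0=0$.

A *ranking* of a finite set is a list of its elements from lowest to highest.

**Definition.** *A rule assigns a set $I(u)\subset M$ to each $u\in(0,\infty)^m$. It is ordinal if $I(u)$ depends only on the signs of the differences $u_i-u_j$.*

We write $I(x)$ for $I(g_1(x),\dots,g_m(x))$. For an ordinal rule and a ranking $\pi$ of $M$, we write $I(\pi)$ for its value on the vectors whose coordinates increase strictly along $\pi$. The *mean size* of the rule is $\frac1{m!}\sum_\pi|I(\pi)|$.

**Definition.** *Let $\Gamma$ be a directed graph on $M$ without loops. The comparison rule of $\Gamma$ is the ordinal rule*

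$$I(u)=\{j\in M\mid u_j<u_i\text{ for every arc }j\to i\}.$$

*If $\Gamma$ is acyclic, the level $\ell(j)$ is the greatest number of vertices on a path starting at $j$, and $L=\max_j\ell(j)$ is the depth of $\Gamma$.*

The graph without arcs gives full linearization. The *record rule* has the arcs $j\to i$ for $i<j$. The *dyadic rule* has the arcs $j\to i$ for $\lceil\log_2i\rceil<\lceil\log_2j\rceil$, and its depth is $\lceil\log_2m\rceil+1$.

## 3. Assumptions and a Basic Estimate.

We assume throughout:

H1: $f$ and the $g_i$ are concave and continuously differentiable on an open convex set containing $B$;

H2: the starting point $x_0\in B$ satisfies $\gamma=\min_i g_i(x_0)>0$.

Put

$$c=\frac{\gamma}{\gamma+\delta(x_0)},\qquad E=\{x\in B\mid f(x)\geqslant f(x_0),\ g_i(x)>0,\ \forall i\in M\}.$$

Fix $G>0$ with $G\geqslant\max_Bg_i-\min_Bg_i$ for all $i$. By concavity,

$$g_i(x+t(z-x))\geqslant g_i(x)-tG,\qquad x,z\in B,\ 0\leqslant t\leqslant1.\tag1$$

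**Theorem 1.** *Under* H1 *and* H2:

(i) $\max_{z\in B}d_I'(z,x)\geqslant c\,\delta(x)$ *for all $x\in E$ and $I\subset M$.*

(ii) *For each $a>0$ there is $\tau\in(0,1]$ with the following property. Let $x\in E$, $z\in B$, $I\subset M$ and $d_I'(z,x)\geqslant a$, and put $x^t=x+t(z-x)$. Then $f(x^t)$ is strictly increasing on $[0,\tau]$, and on this interval*

$$f(x^t)\geqslant f(x)+at/2,\qquad g_i(x^t)\geqslant\min\{g_i(x),a/2\},\quad\forall i\in I.\tag2$$

*Proof* (i) Let $x^*$ be optimal, $\lambda=\delta(x)/(\gamma+\delta(x_0))\in[0,1]$ and $y=(1-\lambda)x^*+\lambda x_0$. Then $g_i(y)\geqslant\lambda\gamma=c\delta(x)$ and $f(y)-f(x)\geqslant\delta(x)-\lambda\delta(x_0)=c\delta(x)$. A concave function lies below its linearization, so $d_I'(y,x)\geqslant d(y,x)\geqslant c\delta(x)$.

(ii) By uniform continuity, choose $\tau$ so that

$$|(\nabla\psi(x^t)-\nabla\psi(x))\cdot(z-x)|\leqslant a/2$$

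for all $x,z\in B$, $0\leqslant t\leqslant\tau$ and $\psi\in\{f,g_1,\dots,g_m\}$. On $[0,\tau]$ the derivative of $f(x^t)$ is then at least $a/2$. For $i\in I$ the derivative of $g_i(x^t)$ is at least $a/2-g_i(x)$, whence $g_i(x^t)\geqslant(1-t)g_i(x)+ta/2$. This gives (2).

## 4. Algorithm A1.

**Algorithm A1.** A rule, a point $x_0$ and nonnegative numbers $\rho_k\to0$ are given.

Step $k$:

Phase 1: put $I_k=I(x_k)$ and choose $z_k$ maximizing $d'_{I_k}(\cdot,x_k)$ on $B$. Let $\bar z_k$ be the maximizer of $f$ on $[x_k,z_k]$ nearest to $x_k$.

Phase 2: if $x_k\in F_{\rho_k}(x_k,\bar z_k)$, put $x_{k+1}=x_k$; otherwise choose $x_{k+1}\in F_{\rho_k}(x_k,\bar z_k)$.

If $x_k\in E$, then $d(x_k,x_k)=0$, so the second case of Phase 2 gives $d(x_{k+1},x_k)>0$. Thus all iterates lie in $E$, and $f(x_k)$ is non-decreasing. If $f$ is affine and $x_k$ is not optimal, then $\bar z_k=z_k$ by Theorem 1 (i).

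**Definition.** *A rule is convergent if $f(x_k)\to f^*$ for every problem with $m$ constraints satisfying* H1 *and* H2, *in any dimension, for every sequence $\rho_k\to0$, and for every sequence $\{x_k\}$ allowed by* A1.

*A rule jams if there is a linear program satisfying* H1 *and* H2 *on which, for every sequence $\rho_k\to0$ (including $\rho_k\equiv0$),* A1 *allows a sequence converging to a non-optimal point.*

## 5. Convergence Property.

**Theorem 2.** *The comparison rule of an acyclic graph is convergent. In particular, under* H1 *and* H2, *every accumulation point of a sequence generated by* A1 *with this rule is optimal.*

*Proof* Suppose that $\delta(x_k)$ decreases to $\delta_\infty>0$, and put $a=c\delta_\infty$. By Theorem 1 (i), $d'_{I_k}(z_k,x_k)\geqslant a$ for all $k$. Take $\tau$ from Theorem 1 (ii), and write $x_{k+1}=x_k+t_k(z_k-x_k)$.

The segment $[x_k,\bar z_k]$ contains $x_k+\tau(z_k-x_k)$, and $f$ increases along it. Hence

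$$f(x_{k+1})-f(x_k)\geqslant\tfrac a2\min\{t_k,\tau\}\geqslant\tfrac{a\tau}2\,t_k .$$

Therefore $\sum t_k<\infty$. It follows that $x_k$ converges to a feasible point $\bar x$, and that $t_k\leqslant\tau$ for large $k$.

We claim that $J=\{j\mid g_j(\bar x)=0\}$ is empty. Otherwise, the graph being acyclic, some $j\in J$ has no arc leading into $J$. Then $g_j(\bar x)=0<g_i(\bar x)$ for every arc $j\to i$. So there is $k_1$ such that $j\in I_k$ and $t_k\leqslant\tau$ for all $k\geqslant k_1$. By (2) and induction,

$$g_j(x_k)\geqslant\min\{g_j(x_{k_1}),a/2\}>0,\qquad\forall k\geqslant k_1,$$

which contradicts $g_j(\bar x)=0$.

Thus there is $\mu>0$ with $g_i(x_k)\geqslant\mu$ for all $i$ and all large $k$. Let $t=\min\{\tau,\mu/(2G)\}$. By (1) and (2), the point $y=x_k+t(z_k-x_k)$ of $[x_k,\bar z_k]$ satisfies

$$d(y,x_k)\geqslant b:=\min\{at/2,\mu/2\}>0 .$$

For large $k$ we also have $\rho_k<b/2$. The second case of Phase 2 then occurs, and $f(x_{k+1})-f(x_k)\geqslant d(x_{k+1},x_k)\geqslant b/2$. This is impossible, since $f$ is bounded on $B$.

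**Remark 1.** Theorem 2 does not follow by taking the closure of the direction map, as in Yue's Theorem 4. Let $x=(y,u_1,u_2)\in[0,1]\times[-1,1]^2$, $f=y$ and $g_i=u_i$, and use the record rule. At $(0,\theta,2\theta)$, with $\theta>0$ small, Phase 1 allows $z=(1,1,-1)$. The closure therefore allows $z$ at the origin. But $0\in F_0(0,z)$, and the origin is not optimal. So the closed algorithm has non-optimal fixed points, and the proof above shows that the iterates do not approach them.

## 6. Rules Which Jam.

Fix an ordinal rule, a non-empty set $J\subset M$ and a ranking $\omega$ of $M\setminus J$. For a ranking $\pi$ of $J$, let $\pi\omega$ be the ranking of $M$ in which $\omega$ is placed above $\pi$, and put

$$K(\pi)=I(\pi\omega)\cap J .$$

**Definition.** *A thread of a sequence $\{\pi_k\}$ of rankings of $J$ is an infinite sequence $\{j_k,\ k\geqslant k_0\}$ such that, for all $k\geqslant k_0$, $j_k\in K(\pi_k)$ and $j_{k+1}$ is not below $j_k$ in $\pi_{k+1}$.*

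**Proposition.** *Let $\{\pi_k,\ k\geqslant0\}$ be a periodic sequence of rankings of $J$, and let $b_k$ be the lowest element of $\pi_k$. Suppose that*

(a) $b_{k+1}\notin K(\pi_k)$ *for all $k$;*

(b) *the sequence has no thread.*

*Then the rule jams, on a linear program in $m+1$ variables.*

*Proof* We first construct the values of the constraints. Form a directed graph on the pairs $(k,j)$, $k\geqslant0$, $j\in J$, with the arcs

$$(k,i)\to(k,j)\ \text{ if $i$ is below $j$ in }\pi_k;\qquad(k,j)\to(k+1,j)\ \text{ if }j\in K(\pi_k).$$

An infinite path would contain infinitely many arcs of the second kind, and these would form a thread. By (b) and König's lemma, the paths starting at $(k,j)$ thus have a finite greatest length $\lambda(k,j)$. By periodicity there is an integer $N\geqslant1$ exceeding all the $\lambda(k,j)$.

Put $p(k,b_k)=N$, and $p(k,j)=\lambda(k,j)$ for $j\neq b_k$. By (a), no arc ends at $(k,b_k)$. Hence $p$ falls by at least one along every arc. Define

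$$u_j^k=2^{-k}4^{-p(k,j)}\quad(j\in J),\qquad s_k=2^{-k}4^{-N}.$$

For $j\notin J$ let the $u_j^k$ be numbers in $(1,2]$, independent of $k$ and strictly increasing along $\omega$. Then $u^k$ has the ranking $\pi_k\omega$, and its least coordinate is $s_k$. For $j\in K(\pi_k)$ we have $u_j^{k+1}\geqslant2u_j^k$, so that

$$u_j^{k+1}-u_j^k\geqslant s_{k+1},\qquad\forall j\in K(\pi_k).\tag3$$

For $b=b_{k+1}$ we have

$$u_b^{k+1}=s_{k+1}<s_k\leqslant u_b^k.\tag4$$

Now take the linear program with variables $x=(y,u)$ given by

$$f=y,\qquad g_i=u_i,\qquad B=[0,1]\times[-3\cdot4^N,\,3\cdot4^N]^m .$$

Its value is $1$. Put $y_0=0$, $y_{k+1}=y_k+s_{k+1}$ and $x_k=(y_k,u^k)$. The sequence $\{x_k\}$ converges, and its limit is not optimal because $y_k\to s_0\leqslant1/4$. It remains to show that A1 allows it. Let

$$t_k=\frac{s_{k+1}}{1-y_k}\in[s_{k+1},1),\qquad z_k=x_k+\frac{x_{k+1}-x_k}{t_k}.$$

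The $y$-coordinate of $z_k$ is $1$. For $j\in J$ its $u_j$-coordinate has absolute value at most $1+2^{-k}/s_{k+1}=1+2\cdot4^N$. For $j\notin J$ that coordinate lies in $(1,2]$. Thus $z_k\in B$.

By (3), the $u_j$-coordinate of $z_k$ is at least $1-y_k$ for $j\in K(\pi_k)$, and the same holds for $j\notin J$. Hence $d'_{I_k}(z_k,x_k)=1-y_k$. No point of $B$ gives a larger value, so Phase 1 allows $z_k$, and $\bar z_k=z_k$.

Along $[x_k,z_k]$ the function $f-f(x_k)$ increases strictly, while $g_{b_{k+1}}$ decreases strictly by (4). Both equal $s_{k+1}$ at $x_{k+1}$, where no $g_i$ is smaller. So $x_{k+1}$ maximizes $d(\cdot,x_k)$ on the segment, with value $s_{k+1}$.

For zero tolerances this completes the proof. For general tolerances the algorithm stays at $x_k$, choosing the same $z_k$, until the tolerance is less than $s_{k+1}$. This takes finitely many steps, after which it may move to $x_{k+1}$.

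**Theorem 3.** *A comparison rule is convergent if and only if its graph is acyclic. If the graph has a cycle, the rule jams.*

*Proof* In view of Theorem 2, suppose that $v_1\to\cdots\to v_r\to v_1$ is a cycle with $r\geqslant2$ distinct vertices. Let $J$ be its vertex set, let $\omega$ be arbitrary, and put

$$\pi_k=(v_{-k},v_{-k-1},\dots,v_{-k-r+1}),$$

with indices taken modulo $r$. Each $v_l$ other than the lowest lies above $v_{l+1}$ and is therefore omitted. Hence $K(\pi_k)\subset\{b_k\}$. Since $b_{k+1}\neq b_k$, condition (a) holds. A thread would have $j_k=b_k$, whereas $b_{k+1}$ is below $b_k$ in $\pi_{k+1}$. So (b) holds, and the Proposition applies.

**Corollary 1.** *The record rule is convergent and has mean size $h_m$. After a suitable renumbering, every convergent comparison rule selects all the records.*

*Proof* In a uniformly random ranking, $j$ is below $1,\dots,j-1$ with probability $1/j$. An acyclic graph can be numbered so that $j\to i$ implies $i<j$.

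**Corollary 2.** *An ordinal rule which omits the highest element of every ranking jams, even if it selects all the other $m-1$ elements.*

*Proof* Take $J=M$, and obtain $\pi_{k+1}$ from $\pi_k$ by moving the highest element to the bottom. Then (a) holds. Along a thread, the position of $j_k$ in $\pi_k$ would increase at every step, so (b) holds.

## 7. A Lower Bound for Ordinal Rules.

We now compare the record rule with all ordinal rules, whether or not they come from a graph.

**Theorem 4.** *There is an absolute constant $C$ such that every ordinal rule on $m$ constraints which does not jam has mean size at least $h_m-C$. In particular, the least mean size of a convergent ordinal rule is $\ln m+O(1)$.*

*Proof* Fix an ordinal rule which does not jam. Let $a_r$ be the minimum, over all pairs $(J,\omega)$ with $|J|=r$, of the expectation $\mathbf E|K(\pi)|$, where $\pi$ is a uniformly random ranking of $J$. Then $a_0=0$, and $a_m$ is the mean size.

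Fix $r\geqslant1$ and a pair $(J,\omega)$ attaining $a_r$. We have $a_r>0$, since otherwise a constant sequence of rankings satisfies (a) and (b). For $\emptyset\neq T\subset J$, let $U_T(\pi)$ consist of the elements of $K(\pi)$ which are not below the lowest element of $T$ in $\pi$.

(i) *There is a non-empty $T\subset J$ such that*

$$\mathbf P\bigl(|U_T(\pi)|\geqslant|T|\bigr)\geqslant1-2\sqrt{a_r/r}.\tag5$$

Suppose not, and put $w=\sqrt{ra_r}$. If $S\subset J$ and $|S|\leqslant w$, the lowest element of $\pi$ lies in $S$ with probability at most $\sqrt{a_r/r}$. By Markov's inequality the same bound holds for $\mathbf P(|K(\pi)|>w)$. So for each such $S$ and each non-empty $T$ we can fix a ranking $\pi=\pi(T,S)$ whose lowest element is not in $S$, and for which

$$|K(\pi)|\leqslant w,\qquad|U_T(\pi)|<|T|.$$

Starting from $(T_0,S_0)=(J,\emptyset)$, put $\pi_k=\pi(T_k,S_k)$ and $S_{k+1}=K(\pi_k)$. Put $T_{k+1}=U_{T_k}(\pi_k)$ if this set is non-empty. Otherwise put $T_{k+1}=J$, and call this a restart. Between restarts $|T_k|$ decreases strictly, so there are infinitely many restarts. Each pair $(T_k,S_k)$ determines the next, so $\{\pi_k\}$ is eventually periodic. It satisfies (a) by construction.

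Suppose it has a thread $\{j_k,\ k\geqslant k_0\}$, and take $k\geqslant k_0$ with $T_k=J$. Then $j_k\in U_{T_k}(\pi_k)$. Whenever $j_l\in U_{T_l}(\pi_l)$, there is no restart at step $l$, and $j_l\in T_{l+1}$. The definition of a thread then gives $j_{l+1}\in U_{T_{l+1}}(\pi_{l+1})$. So no restart occurs from step $k$ on, a contradiction.

Thus a periodic tail of $\{\pi_k\}$ satisfies (a) and (b), and the rule jams. This proves (i).

(ii) Take $T$ as in (5), and put $p=|T|$. Let $q$ be the number of elements of $J$ lying below all of $T$ in $\pi$; thus $q<r$. Given the part of $\pi$ from the lowest element of $T$ upwards, these $q$ elements are in uniformly random order. Therefore

$$a_r\geqslant\mathbf E|U_T(\pi)|+\mathbf Ea_q\geqslant p\bigl(1-2\sqrt{a_r/r}\bigr)+\mathbf Ea_q.\tag6$$

We also have

$$\mathbf Eh_q=h_r-h_p.\tag7$$

To see this, number the elements of $J$ with those of $T$ first. The expected number of records outside $T$ is $h_r-h_p$. These are exactly the records of the ranking induced on the $q$ elements below $T$, and their expected number is $\mathbf Eh_q$.

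(iii) Put $\beta_r=h_r-a_r$ and $\eta_r=2\sqrt{h_r/r}$. Choose $r_0$ so that $\eta_r\leqslant1/4$ for $r\geqslant r_0$. Put $C_r=C(1-(r+1)^{-1/3})$, where the absolute constant $C$ is so large that

$$C_r\geqslant h_r\quad(1\leqslant r<r_0),\qquad\tfrac C8(r+1)^{-1/3}\geqslant\eta_r\quad(r\geqslant1).$$

We prove $\beta_r\leqslant C_r$ by induction. This is clear if $r<r_0$ or $\beta_r\leqslant0$. Otherwise $a_r<h_r$, and (6) and (7) give

$$\beta_r\leqslant h_p-p(1-\eta_r)+\mathbf E\beta_q\leqslant h_p-p(1-\eta_r)+\mathbf EC_q .$$

If $p\geqslant2$, then $h_p\leqslant3p/4\leqslant p(1-\eta_r)$, and so $\beta_r\leqslant\mathbf EC_q\leqslant C_r$.

If $p=1$, then $q+1$ is uniform on $\{1,\dots,r\}$, and it is at most $(r+1)/2$ with probability at least $1/2$. Hence

$$C_r-\mathbf EC_q\geqslant\tfrac C2(2^{1/3}-1)(r+1)^{-1/3}\geqslant\tfrac C8(r+1)^{-1/3}\geqslant\eta_r,$$

and again $\beta_r\leqslant\eta_r+\mathbf EC_q\leqslant C_r$.

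Taking $r=m$ gives $a_m\geqslant h_m-C$. The last assertion follows from Corollary 1.

## 8. Algorithm A2.

To obtain a rate we change Phase 2, so that an omitted constraint loses at most the fraction $1/L$ of its value in one step. We add an assumption which holds whenever the gradients are Lipschitz on $B$.

H3: there is $\Lambda\geqslant0$ such that, for $\psi\in\{f,g_1,\dots,g_m\}$, $x,z\in B$ and $0\leqslant t\leqslant1$,

$$\psi(x+t(z-x))\geqslant\psi(x)+t\nabla\psi(x)\cdot(z-x)-\Lambda t^2/2 .$$

**Algorithm A2.** A point $x_0$ and the comparison rule of an acyclic graph of depth $L$ are given.

Step $k$:

Phase 1: choose $I_k$ and $z_k$ as in A1, and put $D_k=d'_{I_k}(z_k,x_k)$. If $D_k=0$, stop.

Phase 2: put $x_{k+1}=x_k+t_k(z_k-x_k)$, where $t_k$ is the largest $t\in[0,1]$ for which $y=x_k+t(z_k-x_k)$ satisfies

$$\begin{aligned}f(y)&\geqslant f(x_k)+tD_k/2,\\ g_i(y)&\geqslant\min\{g_i(x_k),D_k/2\},&&\forall i\in I_k,\\ g_i(y)&\geqslant(1-1/L)\,g_i(x_k),&&\forall i\notin I_k.\end{aligned}\tag8$$

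If $L=1$, no constraint is omitted. So in all cases the iterates stay in $E$. By Theorem 1 (i), the algorithm stops only at an optimal point.

**Theorem 5.** *Under* H1–H3, *the iterates of* A2 *satisfy, for $k\geqslant1$,*

$$f^*-f(x_k)\leqslant\frac{2Q}{c^2k},\qquad Q=\max\{\Lambda,\ 2eLG,\ \delta(x_0)\}.$$

*Proof* Write $\delta_k=\delta(x_k)$. This sequence is non-increasing, and $D_k\geqslant c\delta_k$. We first show by induction that

$$g_j(x_k)\geqslant(1-1/L)^{\ell(j)-1}\,c\delta_k/2,\qquad\forall j\in M,\tag9$$

with the convention $0^0=1$.

For $k=0$ this holds because $c\delta_0\leqslant\gamma$. Assume it for $k$. If $j\in I_k$, it follows for $k+1$ from the second line of (8). If $j\notin I_k$, there is an arc $j\to i$ with $g_j(x_k)\geqslant g_i(x_k)$, and $\ell(i)\leqslant\ell(j)-1$. The third line of (8) gives

$$g_j(x_{k+1})\geqslant(1-1/L)\,g_i(x_k)\geqslant(1-1/L)^{\ell(j)-1}\,c\delta_{k+1}/2 .$$

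This proves (9). Since $(1-1/L)^{L-1}\geqslant1/e$, we obtain $g_j(x_k)\geqslant c\delta_k/(2e)$ for all $j$.

Next we check that $t=c\delta_k/Q\leqslant1$ satisfies (8). As $\Lambda t\leqslant D_k$, assumption H3 gives

$$f(y)\geqslant f(x_k)+tD_k/2,\qquad g_i(y)\geqslant(1-t)g_i(x_k)+tD_k/2,\quad\forall i\in I_k.$$

These imply the first two lines of (8). The third follows from (1), because $tG\leqslant c\delta_k/(2eL)\leqslant g_i(x_k)/L$.

Thus $t_k\geqslant c\delta_k/Q$, and $\delta_k-\delta_{k+1}\geqslant c^2\delta_k^2/(2Q)$. As long as $\delta_{k+1}>0$, this yields $1/\delta_{k+1}\geqslant1/\delta_k+c^2/(2Q)$. Summation completes the proof.

## 9. Application to Polynomial Constraints.

A small mean size does not by itself bound the subproblems met along a run, since the iterates depend on the rule. For polynomial constraints we can bound them at all points simultaneously. We use the following result.

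**Warren's Theorem** (1968). *Let $P_1,\dots,P_N$ be real polynomials in $n$ variables, of degree at most $\nu$, where $N\geqslant n$ and $\nu\geqslant1$. On the set where none of them vanishes, the vector of their signs takes at most $(4e\nu N/n)^n$ values.*

**Theorem 6.** *Let $g_1,\dots,g_m$ be polynomials in $n$ variables of degree at most $\nu$, $\nu\geqslant1$, and let $0<\eta<1$. Number the constraints uniformly at random. With probability at least $1-\eta$, both the dyadic rule and the record rule satisfy*

$$|I(x)|\leqslant1+\log_{3/2}(2m/\eta)+n\log_{3/2}(4e\nu m^2)\tag{10}$$

*simultaneously at all strictly feasible points $x$.*

*Proof* The record rule selects a subset of what the dyadic rule selects, so we treat only the latter.

Let $W$ be the number of orderings, ties allowed, which the values $g_1(x),\dots,g_m(x)$ assume. Choose one point for each ordering, and let $\theta>0$ be smaller than all non-zero values of $|g_i-g_j|$ at these points. The $m(m-1)$ polynomials $g_i-g_j-\theta$, $i\neq j$, vanish at none of the points, and they give them distinct sign vectors. Hence

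$$W\leqslant(4e\nu m^2)^n.$$

This follows from Warren's Theorem if $m(m-1)\geqslant n$, and from $W\leqslant2^{m(m-1)}$ otherwise.

Fix one of these orderings, and break its ties before the numbering is drawn. This can only enlarge $I$. The random numbering then produces a uniformly random ranking of $M$.

Let $M_l=\{1,\dots,\min(2^l,m)\}$ for $0\leqslant l\leqslant\lceil\log_2m\rceil$. For $l\geqslant1$ let $X_l$ be the number of elements of $M_l\setminus M_{l-1}$ lying below all of $M_{l-1}$. Then $|I|\leqslant1+X$, where $X=\sum_lX_l$.

The ranking induced on $M_{l-1}$ determines $X_1,\dots,X_{l-1}$. Given that ranking, the positions of $M_l\setminus M_{l-1}$ within $M_l$ form a uniformly random subset containing at most half of the positions. So $X_l\geqslant v$ has conditional probability at most $2^{-v}$, and the conditional expectation of $(3/2)^{X_l}$ is at most

$$1+\sum_{v\geqslant1}\tfrac12\left(\tfrac32\right)^{v-1}2^{-v}=2 .$$

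Therefore $\mathbf E(3/2)^X\leqslant2^{\lceil\log_2m\rceil}<2m$. By Markov's inequality, $(3/2)^X>2mW/\eta$ has probability at most $\eta/W$. Summing over the $W$ orderings gives (10).

**Corollary 3.** *Assume* H1–H3, *and let the $g_i$ be polynomials of degree at most $\nu$, numbered uniformly at random once. Then* A2 *with the dyadic rule satisfies, for $k\geqslant1$,*

$$f^*-f(x_k)\leqslant\frac{2\max\{\Lambda,\ 2e(\lceil\log_2m\rceil+1)G,\ \delta(x_0)\}}{c^2k},$$

*and with probability at least $1-\eta$ the bound* (10) *holds at every step of every run.*

*Proof* Apply Theorems 5 and 6 with $L=\lceil\log_2m\rceil+1$.

**Example** Let $x=(\xi_1,\xi_2)\in B=[-2,2]^2$, $x_0=0$, $f=\xi_1$ and

$$g_j(x)=1-\xi_1\cos\frac{2\pi j}m-\xi_2\sin\frac{2\pi j}m,\qquad j\in M.$$

Then $f^*=1$. Fix a threshold $0<\varepsilon\leqslant1$, and suppose $f(x)\geqslant1-\varepsilon/2$. If $x$ makes an angle $\theta<\sqrt\varepsilon$ with $(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)$, then

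$$g_j(x)\leqslant1-(1-\varepsilon/2)(1-\theta^2/2)<\varepsilon .$$

So the threshold rule eventually linearizes at least $m\sqrt\varepsilon/\pi-1$ constraints at every step. By Corollary 3, with probability at least $1-1/m$ the dyadic rule never linearizes more than $O(\log m)$. The error of A2 is $O((\log m)/k)$, and both implied constants are absolute.

## Abstract

We study the linearized method of centers when the constraints to be linearized are selected only by comparing their current values. The program is concave and continuously differentiable, the starting point is strictly feasible, and the line search does not pass the maximum of the objective. A rule given by a graph of comparisons converges for all such programs and all allowed choices exactly when the graph is acyclic. Among convergent rules depending only on the ordering of the $m$ values, the least number of selected constraints, averaged over orderings, is $\ln m+O(1)$. For randomly numbered polynomial constraints of bounded degree in $n$ variables, one acyclic rule selects $O(n\log m)$ constraints at every strictly feasible point with high probability. With Lipschitz gradients and a modified step, its error after $k$ steps is $O((\log m)/k)$.
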